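# The smallest fast closure of a sparse acyclic directed graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast closure of a graphoid is the list of its maximal triples. Baioletti, Busanello and Vantaggi use it as the input for building independence maps and perfect maps. We study how short this list can be for a graphoid on $n$ variables having an acyclic directed independence map with at most $dn$ arcs. For fixed real $d\ge 1$ the minimum is $2^{\Theta(n^{1/\lfloor d\rfloor})}$, so the order of the exponent drops at every integer. For $d\sim c\log_2 n$, with $c>0$ fixed, the minimum is $n^{1+\beta(c)+o(1)}$ for an explicit function $\beta$. In particular, a fast closure of polynomial size requires $\Omega(n\log n)$ arcs, and that many suffice. The lower bounds hold for every such graphoid and are matched by models with a perfect map. We also prove a Turán-type theorem for d-separation.

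*Keywords:* Independence models; Graphoid properties; Fast closure; Acyclic directed graphs; Lower bounds

## 1. Introduction

A conditional independence model can contain exponentially many statements, so algorithms need a shorter description of it. Studený [11,12] proposed keeping only the dominant statements. For graphoids this idea gives the *fast closure* $J_*$ of a set $J$ of statements [1].

Baioletti, Busanello and Vantaggi [2] showed how to pass from $J_*$ to an acyclic directed graph (DAG). Their procedure BN-DRAW builds the minimal independence map for a given ordering, and their main theorem characterizes, in terms of $J_*$, the orderings that give a perfect map. Their experiments ran out of time on sparse graphs, always during the computation of $J_*$, and the fast closure shrank as arcs were added [2, Section 7].

One might hope to avoid this difficulty with a better closure algorithm, at least on some class of well-structured sparse graphs. To see how much is possible, we study the *best* case: the least value of $|J_*|$ over all graphoids on $n$ variables that have an independence map with at most $dn$ arcs. All logarithms are in base 2. Our main result (Theorem 2) is the following.

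| Arcs per node | Least size of the fast closure |
|---|---|
| $d\ge1$ a fixed real number | $2^{\Theta(n^{1/\lfloor d\rfloor})}$ |
| $d$ an integer, $d\to\infty$, $d=o(\log n)$ | $2^{(1+o(1))(d/\mathrm e)\,n^{1/d}}$ |
| $d\sim c\log n$, with $c>0$ fixed | $n^{1+\beta(c)+o(1)}$ |
| $d/\log n\to\infty$, $d=o(n)$ | $(n/d)^{1+o(1)}$ |

Here $\beta(c)$ is the positive solution of $(c+\beta)\log(c+\beta)-c\log c-\beta\log\beta=1$.

For example, every DAG with at most $1.99\,n$ arcs has $2^{\Omega(n)}$ maximal triples, while some DAGs with at most $2n$ arcs have only $2^{O(\sqrt n)}$. With $\frac12 n\log n$ arcs the minimum is $n^{3/2+o(1)}$. A method that lists the fast closure therefore takes superpolynomial time on *every* sequence of DAGs with $o(n\log n)$ arcs, although each of these models is generated by fewer than $n$ statements.

Sections 2 and 3 collect the notions we need about graphoids and graphs. Section 4 constructs the extremal DAGs, adapting the binomial transforms of Bentley and Saxe [3]. Section 5 proves the lower bounds and the Turán-type theorem, and Section 6 derives the main result. Section 7 discusses related work and the limits of our results.

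## 2. Graphoids and fast closure

We write $[t]=\{1,\dots,t\}$ and $[0]=\emptyset$. All intervals are intervals of integers. The variables are indexed by $[n]$.

A *triple* $\theta=(A,B,C)$ consists of disjoint subsets of $[n]$ with $A,B\neq\emptyset$, and states that $A$ and $B$ are independent given $C$. We call $A$ and $B$ its *sides*. Its transpose is $\theta^T=(B,A,C)$. A *graphoid* is a set of triples closed under the following rules:

- **G1** $(A,B,C)$ gives $(B,A,C)$;
- **G2** $(A,B\cup C,D)$ gives $(A,B,D)$;
- **G3** $(A,B\cup C,D)$ gives $(A,B,C\cup D)$;
- **G4** $(A,B,C\cup D)$ and $(A,C,D)$ give $(A,B\cup C,D)$;
- **G5** $(A,B,C\cup D)$ and $(A,C,B\cup D)$ give $(A,B\cup C,D)$.

The least graphoid containing $J$ is denoted by $\bar J$.

The triple $(A,B,C)$ is *g-included* in $(A',B',C')$ if $C'\subseteq C\subseteq A'\cup B'\cup C'$ and, possibly after exchanging $A'$ and $B'$, we have $A\subseteq A'$ and $B\subseteq B'$. Equivalently, the first triple follows from the second by G1–G3 [2, Proposition 1].

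A triple $\theta\in\bar J$ is *maximal* if it is g-included in no member of $\bar J$ other than $\theta$ and $\theta^T$. The *fast closure* $J_*$ contains one triple from each pair $\{\theta,\theta^T\}$ of maximal triples. Every member of $\bar J$ is g-included in a member of $J_*$. Whenever $J$ is given, we put

$$m=|J_*|,\qquad K=1+\lfloor\log(m+1)\rfloor .$$

## 3. Graphs and maps

Let $G$ be a DAG on $[n]$. We number its nodes so that every arc $u\to v$ has $u<v$. The parents and children of $v$ are $pa(v)$ and $ch(v)$, and its *family* is $F(v)=pa(v)\cup\{v\}$. A set is *ancestral* if it contains the parents of its members. In particular, each $[t]$ is ancestral.

The *moral graph* of an ancestral set $X$ joins two nodes if they both lie in $F(v)$ for some $v\in X$. We denote the moral graph of $[t]$ by $M_t$.

We write $(A,B,C)_G$ if $C$ d-separates $A$ from $B$. This holds if and only if $C$ separates $A$ from $B$ in the moral graph of the least ancestral set containing $A\cup B\cup C$ [6]. The d-separations of $G$ form a graphoid [9]. The DAG $G$ is an *I-map* of $\bar J$ if all its d-separations belong to $\bar J$. It is a *perfect map* if they are exactly the members of $\bar J$.

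A set of nodes of an undirected graph is *stable* if it spans no edge. We use Turán's theorem [13] in this form: a graph with $x\geq 1$ nodes and $y$ edges has a stable set of size at least $x^2/(2y+x)$. In particular, if the nodes can be partitioned into at most $\nu$ cliques, then $y\ge\frac x2(\frac x\nu-1)$.

**Definition 1.** A set $I$ of nodes is *separable* in $G$ if there is a set $C$, disjoint from $I$, such that $(A,I\setminus A,C)_G$ for every nonempty proper subset $A$ of $I$.

Every stable set $I$ of $M_t$ is separable, with $C=[t]\setminus I$. The set of nodes without parents is separable, with $C=\emptyset$.

**Lemma 1.** *Let $G$ be an I-map of $\bar J$, and let $I$ be separable given $C$. Triples $(A,I\setminus A,C)$ that correspond to different unordered partitions of $I$ cannot be g-included in the same member of $J_*$. Consequently $|I|\le K$.*

**Proof.** If $(A,I\setminus A,C)$ is g-included in $(A',B',C')$, then $\{A'\cap I,B'\cap I\}=\{A,I\setminus A\}$. This proves the first claim. All these triples belong to $\bar J$, so $2^{|I|-1}-1\le m$. □

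Call $P\subseteq[v-1]$ a *shield* of $v$ if $P=[v-1]$ or $(\{v\},[v-1]\setminus P,P)\in\bar J$. By G3 and G5, the intersection of two shields is a shield, so each $v$ has a least shield. The *boundary DAG* has the least shields as its parent sets. It is an I-map of $\bar J$ (see [9] and [2, Theorem 1]), and it is the graph returned by BN-DRAW for the ordering $1,\dots,n$.

The parent sets of any I-map compatible with this ordering are shields. Such an I-map therefore contains the boundary DAG.

**Lemma 2.** *Let $(A,B,C)\in\bar J$ and $v\in A$, and suppose that $C\subseteq[v-1]\subseteq A\cup B\cup C$. Then $v$ has no parent in $B$ in the boundary DAG.*

**Proof.** We may assume that $B\cap[v-1]\ne\emptyset$. The triple $(\{v\},B\cap[v-1],[v-1]\setminus B)$ is g-included in $(A,B,C)$. Hence $[v-1]\setminus B$ is a shield, and it contains the least one. □

## 4. Sparse graphs with a small fast closure

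### 4.1. The construction

Let $\mathcal T$ be a prefix-closed set of $q\geq1$ words over $\{\mathsf L,\mathsf R\}$, viewed as a binary tree. Number its nodes $1,\dots,q$ in symmetric order: left subtree, root, right subtree. Let $\ell(i)$ and $r(i)$ be the numbers of letters $\mathsf L$ and $\mathsf R$ in the word $i$.

Define $p(i)$ so that $p(i)+1$ is the first node of the subtree rooted at $i$. Three facts follow.

- **(T1)** The left subtree of $i$ is the open interval $(p(i),i)$. Each node $j$ lies in the left subtree of exactly $\ell(j)$ nodes.
- **(T2)** If $p(i)<j<i$, then $p(j)\ge p(i)$.
- **(T3)** The sequence $i,p(i),p(p(i)),\dots$ reaches $0$ in $r(i)+1$ steps. Indeed, $p(i)=0$ if $r(i)=0$, and $p(i)$ is the word $x$ if $i$ is the word $x\mathsf R\mathsf L^a$.

Next choose integers $0=z_0<z_1<\dots<z_q=n$, and call $(z_{i-1},z_i]$ the $i$th *block*. For $v$ in this block put

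$$P(v)=\begin{cases}z_{i-1}&\text{if }v<z_i,\\ z_{p(i)}&\text{if }v=z_i.\end{cases}$$

The DAG $G_{\mathcal T}$ is defined by

$$pa(v)=[P(v),v-1]\cap[n].$$

If all blocks are singletons, then $P=p$.

**Lemma 3.** *Suppose that $r(i)<k$ for all $i$, and let $s_i$ be the size of the $i$th block.*

1. *$G_{\mathcal T}$ has at most $\sum_i s_i\big(\ell(i)+\frac{s_i+1}2\big)$ arcs.*
2. *Its nonempty ancestral sets are the sets $[t]$. The graph $M_t$ is a union of at most $k+1$ cliques, and of at most $k$ cliques if $t$ is one of the $z_i$.*
3. *The fast closure of its d-separations has at most $2^{k+1}q$ triples.*

**Proof.** (1) We have $|pa(v)|\le v-P(v)$. Summing over the $i$th block gives $\binom{s_i+1}2+(z_{i-1}-z_{p(i)})$. By (T1), the last term is the sum of $s_j$ over the left subtree of $i$, and these terms add up to $\sum_j s_j\ell(j)$.

(2) Every $v>1$ has $v-1$ as a parent, which gives the ancestral sets. From (T2) and the definition of $P$,

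$$P(v)<u<v\quad\Longrightarrow\quad P(u)\ge P(v).\tag{1}$$

Put $t_0=t$ and $t_j=P(t_{j-1})$, stopping at $t_\nu=0$. Each $v\le t$ lies in some interval $(t_j,t_{j-1}]$, and then (1) gives $F(v)\subseteq F(t_{j-1})$. Hence $M_t$ is the union of the cliques $F(t_0),\dots,F(t_{\nu-1})$.

If $t=z_i$, then $\nu=r(i)+1\le k$ by (T3). Otherwise $t_1$ is one of $z_0,\dots,z_{q-1}$, so $\nu\le k+1$.

(3) Let $\theta=(A,B,C)$ be maximal and let $t=\max(A\cup B\cup C)$. Let $A'$ be the union of the components of $M_t-C$ that meet $A$. Then $(A',[t]\setminus(A'\cup C),C)$ is a d-separation that g-includes $\theta$. By maximality, $A\cup B\cup C=[t]$.

Every red–blue colouring of the $\nu$ cliques defines three sets $(A'',B'',C'')$: the nodes lying only in red cliques, those lying only in blue cliques, and the remaining nodes of $[t]$. No edge of $M_t$ joins $A''$ to $B''$.

Colour a clique red if it meets $A$, and blue otherwise. No clique meets both $A$ and $B$, so $A\subseteq A''$, $B\subseteq B''$ and $C''\subseteq C$. By maximality, $\theta=(A'',B'',C'')$. Exchanging the colours transposes the triple. Hence each $t$ accounts for at most $2^{\nu-1}\le2^k$ members of the fast closure.

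Finally, suppose that $z_{i-1}<t<z_i-1$. Then $pa(t+1)=F(t)$, and this clique misses one side of $\theta$. The node $t+1$ can be added to the other side, contrary to maximality. So $t$ is $z_i-1$ or $z_i$ for some $i$, which leaves at most $2q$ values. □

By Pascal's rule, the number of words with fewer than $h$ letters $\mathsf L$ and fewer than $k$ letters $\mathsf R$ is

$$\sum_{a<h}\sum_{b<k}\binom{a+b}{a}=\binom{h+k}{h}-1.\tag{2}$$

**Proposition 1.** *Let $n,h,k,w$ be positive integers such that $q=\lceil n/w\rceil<\binom{h+k}h$. There is a graphoid on $[n]$ with $m\le2^{k+1}q$ that has a perfect map with at most $\big(h+\frac{w-1}2\big)n$ arcs.*

**Proof.** Let $\mathcal T$ consist of $q$ shortest words among those counted in (2). This set is prefix-closed. Choose $q$ blocks of size at most $w$ and apply Lemma 3. □

### 4.2. Examples

**Example 1.** Take all seven words of length at most 2, with singleton blocks. The parent sets of $2,\dots,7$ are

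$$\{1\},\quad\{2\},\quad\{1,2,3\},\quad\{4\},\quad\{4,5\},\quad\{6\}.$$

The graph $M_7$ is the union of the cliques $\{1,2,3,4\}$, $\{4,5,6\}$ and $\{6,7\}$. Its colourings give the triples

$$(\{1,2,3\},\{5,6,7\},\{4\}),\quad(\{1,2,3,4,5\},\{7\},\{6\}),\quad(\{1,2,3,7\},\{5\},\{4,6\}).$$

The only other member of the fast closure is $(\{1\},\{3\},\{2\})$, which comes from $M_3$.

**Example 2.** Take all the words counted in (2) for $h=2$, with singleton blocks. The DAG is a directed path cut into segments with $k+1,k,\dots,2$ nodes. The last node of each segment also receives arcs from the rest of that segment and from the last node of the previous one. There are at most $2n$ arcs. Since $k<\sqrt{2n}$, we have $m\le n\,2^{\sqrt{2n}+1}$.

## 5. Lower bounds

The final moral graph $M_n$ is not enough for a lower bound, since a single node with $n-1$ parents makes it complete. We use all the graphs $M_t$ together.

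### 5.1. A counting lemma

**Lemma 4.** *Let $h,k\ge0$ be integers and let $U$ be a finite set of positive integers. For each $u\in U$, let $N(u)$ be a set of at most $h$ integers whose least element is $u$. For $x\in U$, let $\rho(x)$ be the largest size of a set $I$ such that $x\in I\subseteq U\cap[x]$ and the sets $N(u)\cap[x]$, $u\in I$, are pairwise disjoint. Then*

$$|\{x\in U:\rho(x)\le k\}|\le\binom{h+k}h-1 .$$

**Proof.** We use induction on $h+k$. If $h=0$ then $U$ is empty, and if $k=0$ then no $x$ is counted. So let $h,k\ge1$ and $U\ne\emptyset$. Choose $y\in U$ for which $z=\max N(y)$ is least.

Consider first the elements $u<z$ of $U$. Each of their sets $N(u)$ contains an integer that is at least $z$. Replacing $N(u)$ by $N(u)\cap[z-1]$ gives sets of size at most $h-1$, and does not change $\rho(x)$ for $x<z$. By induction, at most $\binom{h+k-1}{h-1}-1$ elements $x<z$ are counted.

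Now let $\rho^+$ be the function defined by the elements $u>z$ alone. Their sets are disjoint from $N(y)$, so $y$ can be added to any admissible $I$. Thus $\rho(x)\ge\rho^+(x)+1$ for $x>z$. By induction, at most $\binom{h+k-1}{h}-1$ elements $x>z$ are counted.

Adding these two bounds, and $1$ for $z$ itself, gives the claim. □

### 5.2. A Turán-type theorem

Write $x^+=\max(x,0)$ and

$$E(n,k)=\sum_{h\ge1}\Big(n+1-\binom{h+k}h\Big)^{+}.$$

**Theorem 1.** *Let $n,k\ge1$. The least number of arcs in a DAG on $n$ nodes with no separable set of size $k+1$ lies between $E(n,k)$ and $E(n,k)+n$. For fixed $k$ it is*

$$(1+o(1))\,\frac{k}{k+1}\,(k!)^{1/k}\,n^{1+1/k}.$$

**Proof.** Let $G$ be such a DAG and put $N(u)=\{u\}\cup ch(u)$. We have $u\in F(v)$ if and only if $v\in N(u)$. So a set $I\subseteq[x]$ is stable in $M_x$ exactly when the sets $N(u)\cap[x]$, $u\in I$, are pairwise disjoint.

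Apply Lemma 4 to the nodes with fewer than $h$ children. All of them have $\rho\le k$, so there are at most $\binom{h+k}h-1$ of them. Hence at least $\big(n+1-\binom{h+k}h\big)^+$ nodes have $h$ or more children. Summing over $h$ gives at least $E(n,k)$ arcs.

For the upper bound, list the words with fewer than $k$ letters $\mathsf R$ by increasing number of letters $\mathsf L$, breaking ties by length. The first $n$ words form a prefix-closed set $\mathcal T$, and (2) gives $\sum_i\ell(i)=E(n,k)$. With singleton blocks, $G_{\mathcal T}$ has at most $E(n,k)+n$ arcs by Lemma 3(1). A separable set is stable in the moral graph of some ancestral set, so it has at most $k$ elements by Lemma 3(2).

For fixed $k$ we have $\binom{h+k}h\sim h^k/k!$ as $h\to\infty$. Thus $E(n,k)\sim\int_0^H(n-h^k/k!)\,dh=\frac k{k+1}nH$, where $H=(k!\,n)^{1/k}$. □

### 5.3. Few arcs per node

The additive term $n$ in Theorem 1 matters when there are only $O(n)$ arcs. The next proof shows that almost $n$ arcs must enter nodes with small families, and that these arcs do little to destroy stable sets. This is the cause of the jumps at the integers.

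**Proposition 2.** *Let $h\ge1$ be an integer and let $0<\delta\le1$. If $\bar J$ has an I-map with at most $(h+1-\delta)n$ arcs, then*

$$\binom{K+h}{h}\ \ge\ \frac{\delta^3n}{132\,h^4}.$$

**Proof.** Since $\binom{K+h}h\ge K$, we may assume that $K<\delta n/4$. By Lemma 1, fewer than $\delta n/4$ nodes have no parent.

Put $D=4(h+1)/\delta$. Call a node *heavy* if it has at least $D$ parents, and *light* otherwise. There are at most $(h+1)n/D=\delta n/4$ heavy nodes. So at least $(1-\delta/2)n$ light nodes receive an arc, and at most $(h-\delta/2)n$ arcs enter heavy nodes. It follows that the set $U_0$ of nodes with fewer than $h$ heavy children satisfies

$$|U_0|\ge\frac{\delta n}{2h}.$$

Let $\Lambda$ be the graph joining two nodes if they lie in the family of a light node. Its number of edges is at most

$$\sum_{v\text{ light}}\binom{|pa(v)|+1}2\le D\sum_v|pa(v)|\le D(h+1)n .$$

We have $2D(h+1)+1\le33h^2/\delta$. By Turán's theorem, $U_0$ contains a set $U$ that is stable in $\Lambda$ and has size

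$$|U|\ \ge\ \frac{|U_0|^2}{(2D(h+1)+1)n}\ \ge\ \frac{\delta^3n}{132\,h^4}.$$

For $u\in U$, let $N(u)$ consist of $u$ and its heavy children, so that $|N(u)|\le h$. Suppose that two nodes $u,u'\in U$ lie in $F(v)$ with $v\le x$. Then $v$ is heavy, because $U$ is stable in $\Lambda$. Hence $v\in N(u)\cap N(u')\cap[x]$.

Every set $I$ in the definition of $\rho(x)$ is therefore stable in $M_x$. Lemma 1 gives $\rho(x)\le K$ for all $x\in U$, and Lemma 4 gives $|U|<\binom{K+h}h$. □

### 5.4. Logarithmically many arcs per node

So far we have counted the maximal triples that come from a single separable set. When $m$ is polynomial, this loses a factor of about $n$. To recover it, we show that many different parts of the ordering contribute almost disjoint collections of maximal triples.

**Proposition 3.** *Let $h\ge2$ be an integer. If $\bar J$ has an I-map with at most $(h-1)n$ arcs, then for every integer $k\ge0$*

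$$2m\ \ge\ 2^k\left(\frac{n}{10Kh^3}-\binom{h+k}h\right).$$

**Proof.** Replace the I-map by the boundary DAG that it contains. Put $w=K(4h^2+1)$, and consider the *windows* $W_i=((i-1)w,iw]$ for $1\le i\le n/w$.

*Step 1: many windows are useful.* Call a window *useful* if both of the following hold:

- (a) it contains a node with fewer than $h$ children;
- (b) it contains two nonadjacent nodes with a common neighbour in the window, adjacency being in the DAG with directions ignored.

A window violating (a) is the origin of at least $hw$ arcs. So at most $(1-1/h)\,n/w$ windows violate (a).

A window $W$ violating (b) induces a disjoint union of complete graphs. Choose one node in each component. These nodes form a stable set of $M_t$ for $t=\max W$, because a family $F(v)$ with $v\le t$ that meets $W$ has $v\in W$. By Lemma 1 there are at most $K$ components. Hence $W$ spans at least $\frac w2(\frac wK-1)=2h^2w$ arcs, and at most $n/(2hw)$ windows violate (b).

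The number of useful windows is therefore at least

$$\frac{n}{2hw}-1\ \ge\ \frac n{10Kh^3}-1 .$$

*Step 2: stable sets.* Let $U$ be the set of indices of the useful windows. For $i\in U$, choose $x_i\in W_i$ with fewer than $h$ children, and put

$$N(i)=\{i\}\cup\{j:W_j\text{ contains a child of }x_i\}.$$

By Lemma 4, at least $\frac n{10Kh^3}-\binom{h+k}h$ indices $i\in U$ have $\rho(i)\ge k+1$. Fix one of them, and write $W_i=(s,t]$.

By the definition of $\rho(i)$, there is a set $Y\subseteq[s]$ of $k$ nodes $x_j$ with two properties. No two of them lie in a family $F(v)$ with $v\le t$, and none of them has a child in $W_i$.

Let $u<u'$ be two nodes of $W_i$ as in (b). Then $I=Y\cup\{u,u'\}$ is stable in $M_{u'}$. Indeed, a family $F(v)$ with $v\le u'$ that contains $u$ or $u'$ has $v\in W_i$, so it misses $Y$. The only such family containing $u'$ is $F(u')$, and it misses $u$.

There are $2^k$ unordered partitions of $I$ that put $u$ and $u'$ on different sides. By Lemma 1, with conditioning set $[u']\setminus I$, they give $2^k$ different members of $J_*$. We *assign* these members to $W_i$.

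*Step 3: a triple is assigned to at most two windows.* For $\theta=(A,B,C)$ put

$$\tau(\theta)=\{x\in[0,n]:C\subseteq[x]\subseteq A\cup B\cup C\}.$$

This set is an interval. Suppose that $\theta$ is assigned to $W_i=(s,t]$. By g-inclusion, $u'\in\tau(\theta)$, and $u,u'$ lie on different sides of $\theta$.

We claim that $[s,t]\not\subseteq\tau(\theta)$. Otherwise $W_i\subseteq A\cup B$, and $v-1\in\tau(\theta)$ for every $v\in W_i$. By Lemma 2, applied to $\theta$ and $\theta^T$, no arc joins $A\cap W_i$ to $B\cap W_i$. This is impossible, since $u$ and $u'$ have a common neighbour in $W_i$.

Thus $s<\min\tau(\theta)\le u'$ or $u'\le\max\tau(\theta)<t$. In both cases $W_i$ contains an endpoint of $\tau(\theta)$. So $\theta$ is assigned to at most two windows, and counting the assignments proves the inequality. □

### 5.5. Many arcs per node

**Proposition 4.** *If $\bar J$ has an I-map with at most $dn$ arcs, then $2m+1\ge n/(2d+1)$.*

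**Proof.** The nodes $v$ with $pa(v)=[v-1]$ are pairwise adjacent. For every other node $v$, choose a member of $J_*$ that g-includes $(\{v\},[v-1]\setminus pa(v),pa(v))$. Label $v$ with this member and with the side that contains $v$.

Suppose that $u<v$ have the same label. The set $[v-1]\setminus pa(v)$ lies in the opposite side, so $u\in pa(v)$. The nodes are thus partitioned into at most $2m+1$ cliques, and $dn\ge\frac n2\big(\frac n{2m+1}-1\big)$. □

## 6. The minimum size of the fast closure

**Definition 2.** Let $f_I(n,d)$ be the least value of $|J_*|$ over all graphoids $\bar J$ on $[n]$ that have an I-map with at most $dn$ arcs. Define $f_P(n,d)$ in the same way with perfect maps.

Clearly $f_I\le f_P$, and both functions are nonincreasing in $d$.

For $x,y>0$ put

$$\psi(x,y)=(x+y)\log(x+y)-x\log x-y\log y .$$

This function is symmetric and continuous, and in each variable it increases strictly from $0$ to $\infty$. So the equation $\psi(c,\beta(c))=1$ defines a decreasing bijection $\beta$ of the positive reals, with $\beta(\beta(c))=c$. For instance, $\beta(1/2)=1/2$.

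**Theorem 2.** *Let $d=d(n)\geq 1$, and let $f$ be either $f_I(n,d)$ or $f_P(n,d)$. The following hold as $n\to\infty$.*

1. *If $d$ is a fixed real number, then $\log f=\Theta(n^{1/\lfloor d\rfloor})$, with constants depending on $d$.*
2. *If $d$ is an integer, $d\to\infty$ and $d=o(\log n)$, then $\log f\sim(d/\mathrm e)\,n^{1/d}$.*
3. *If $d\sim c\log n$ for a fixed $c>0$, then $f=n^{1+\beta(c)+o(1)}$.*
4. *If $d/\log n\to\infty$ and $d=o(n)$, then $f=(n/d)^{1+o(1)}$. If moreover $d\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then $f=\Theta(n/d)$.*

**Proof.** It suffices to bound $f_I$ from below and $f_P$ from above.

*Parts 1 and 2.* Put $h=\lfloor d\rfloor$ and $\delta=h+1-d$. Proposition 2 and the inequality $\binom{K+h}h\le(\mathrm e(K+h)/h)^h$ give

$$K\ \ge\ \frac h{\mathrm e}\left(\frac{\delta^3n}{132\,h^4}\right)^{1/h}-h .$$

For fixed $d$ the right side is $\Omega(n^{1/h})$. In part 2 we have $\delta=1$, $(132h^4)^{1/h}\to1$ and $n^{1/h}\to\infty$, so the right side is $(1-o(1))(d/\mathrm e)n^{1/d}$. Since $K=\log(m+1)+O(1)$, the lower bounds follow.

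For the upper bounds take $w=1$ and $k=\lceil(h!\,n)^{1/h}\rceil$. Then $\binom{h+k}h>k^h/h!\ge n$, and Proposition 1 gives

$$\log f_P\le(h!\,n)^{1/h}+\log n+2 .$$

This proves part 1. In part 2 we have $(h!)^{1/h}\sim h/\mathrm e$. Also $\log n=o(dn^{1/d})$, because $y=(\log n)/d$ tends to infinity and $n^{1/d}=2^y$.

*Part 3.* If $h\sim c\log n$ and $k\sim b\log n$ with $b>0$ fixed, Stirling's formula gives

$$\binom{h+k}h=n^{\psi(c,b)+o(1)}.\tag{3}$$

Fix $0<b<\beta(c)$, and take $h=\lceil d\rceil+1$ and $k=\lfloor b\log n\rfloor$. We may assume that $m\le n^{1+\beta(c)}$, so that $K=O(\log n)$. Since $\psi(c,b)<1$, the expression in parentheses in Proposition 3 is $n^{1-o(1)}$ by (3). Hence $m\ge n^{1+b-o(1)}$.

Now fix $b>\beta(c)$, and take $w=1$, $h=\lfloor d\rfloor$ and $k=\lceil b\log n\rceil$. By (3), Proposition 1 applies for large $n$ and gives $f_P\le4n^{1+b}$. Letting $b$ tend to $\beta(c)$ in both bounds proves part 3.

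*Part 4.* Proposition 4 gives $f_I=\Omega(n/d)$. For the upper bound take $h=\lfloor d/2\rfloor$, $w=\lfloor d\rfloor$ and $q=\lceil n/w\rceil$. Then $h+\frac{w-1}2\le d$ and $q\sim n/d$.

Fix $\eta>0$ and put $k=\lceil\eta\log q\rceil$. Then $h/k\to\infty$, so $\binom{h+k}h\ge(h/k)^k>q$ for large $n$. Proposition 1 gives $f_P\le4q^{1+\eta}$.

If $d\ge n^\varepsilon$, any fixed integer $k>1/\varepsilon$ already satisfies $(h/k)^k>q$ for large $n$. This gives $f_P=O(q)$. □

**Corollary 1.** *Fix $\gamma>1$. Among the graphoids on $n$ variables with $|J_*|\le n^\gamma$, the least number of arcs in an I-map is*

$$(\beta(\gamma-1)+o(1))\,n\log n .$$

*The same holds for perfect maps. In particular, the fast closure has superpolynomial size for every sequence of graphoids having I-maps with $o(n\log n)$ arcs.*

**Proof.** The number $1+\beta(c)$ is greater than $\gamma$ for $c<\beta(\gamma-1)$, and less than $\gamma$ for $c>\beta(\gamma-1)$. Apply Theorem 2(3). The last statement follows because $\gamma$ is arbitrary. □

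Thus, whenever the input of BN-DRAW has size polynomial in $n$, its output has $\Omega(n\log n)$ arcs, whichever ordering is chosen.

## 7. Related works and conclusions

That maximal triples can be expensive to compute was already noted in [2], with reference to [11,12]. The evidence in [2] on the effect of sparsity is experimental. We know of no earlier determination of the least size of the fast closure for a given number of arcs.

Turán's theorem and Lemma 1 handle two simpler situations at once. If every node has at most $\Delta$ parents, they give $K\ge n/(\Delta^2+\Delta+1)$. For an undirected I-map with $dn$ edges they give $K\ge n/(2d+1)$, so polynomial size then requires $\Omega(n^2/\log n)$ edges. Corollary 1 shows that DAGs can do with far fewer.

The trees of Section 4 come from the dynamization of data structures. In that problem items arrive one at a time, they must always be covered by a few stored sets, and building a set costs its size. The binomial trade-off between the number of sets and the building cost is due to Bentley and Saxe [3]. Its optimality was extended to more general schemes by Mehlhorn [8] and by Mathieu, Rajaraman, Young and Yousefi [7]. Our construction turns each newly built set into a family, and adds one parent so that only initial segments are ancestral.

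Those lower bounds assume a cover by few sets. We assume only that a union of cliques has no large stable set, which is weaker. Lemma 4, whose induction has the form of the Erdős–Szekeres recursion [5], shows that the same binomial coefficient appears. Propositions 2 and 3 supply the further arguments needed for the integer jumps and for the exact polynomial exponent.

De Waal and van der Gaag [4] shorten the list of maximal triples by using stable independence. The lower bounds in parts 1 and 2 of Theorem 2 also hold for their representation, and for the dominant triples of a semi-graphoid. Indeed, Lemma 1 and Proposition 2 use only that the two sides of every d-separation are contained in the two sides of some listed triple. Proposition 3, on the other hand, uses G5. We make no claim about representations based on other principles, such as elementary triples [10].

Our results concern the size of $J_*$. The lower bounds apply to every algorithm that lists it, but not to algorithms that find a perfect map without doing so. Likewise, we do not bound the running time of any particular closure algorithm on the graphs of Section 4. We have not determined the leading constant in Theorem 2(1), nor the sharp analogue of that theorem when the number of parents of each node is bounded.

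## References

[1] M. Baioletti, G. Busanello, B. Vantaggi, Conditional independence structure and its closure: inferential rules and algorithms, International Journal of Approximate Reasoning 50 (2009) 1097–1114.

[2] M. Baioletti, G. Busanello, B. Vantaggi, Acyclic directed graphs representing independence models, International Journal of Approximate Reasoning 52 (2011) 2–18.

[3] J.L. Bentley, J.B. Saxe, Decomposable searching problems I. Static-to-dynamic transformation, Journal of Algorithms 1 (1980) 301–358.

[4] P.R. de Waal, L.C. van der Gaag, Stable independence and complexity of representation, in: Proceedings of UAI 2004; arXiv:1207.4120.

[5] P. Erdős, G. Szekeres, A combinatorial problem in geometry, Compositio Mathematica 2 (1935) 463–470.

[6] S.L. Lauritzen, A.P. Dawid, B.N. Larsen, H.-G. Leimer, Independence properties of directed Markov fields, Networks 20 (1990) 491–505.

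[7] C. Mathieu, R. Rajaraman, N.E. Young, A. Yousefi, Competitive data-structure dynamization, in: Proceedings of SODA 2021; arXiv:2011.02615.

[8] K. Mehlhorn, Lower bounds on the efficiency of transforming static data structures into dynamic structures, Mathematical Systems Theory 15 (1981) 1–16.

[9] J. Pearl, Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference, Morgan Kaufmann, 1988.

[10] J.M. Peña, Representing independence models with elementary triplets, arXiv:1612.01095.

[11] M. Studený, Semigraphoids and structures of probabilistic conditional independence, Annals of Mathematics and Artificial Intelligence 21 (1997) 71–98.

[12] M. Studený, Complexity of structural models, in: Proceedings of Prague Stochastics '98, 1998, pp. 521–528.

[13] P. Turán, On an extremal problem in graph theory (in Hungarian), Matematikai és Fizikai Lapok 48 (1941) 436–452.
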